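\documentclass{amsart}
\usepackage{amsmath,amssymb}
\newcommand{\Second}{\textup{I}\!\textup{I}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sN}{\mathsf{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\be}{\mathbf{e}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}

\begin{document}

\title[Local covariance and geodesic distance]{Connecting two dots -- how accurately local covariance determines geodesic distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Malik, Shen, Wu and Wu used a local covariance matrix to estimate the geodesic distance between nearby points to fourth order, and argued that this matrix alone gives no more. We find the optimal order. Consider closed submanifolds of known dimension $d\ge2$ with an unknown positive density, under uniform smoothness bounds. An estimator sees only two points at a small Euclidean distance $h$ and exact local covariance matrices at distinct small radii $r_1,\dots,r_m$. Put $\rho=r_1\cdots r_m$. The best worst-case error has order $h^2\min\{h,h^2+\rho^2\}$ when the matrices are given at one of the points, and order $h^3(h^2+\rho^2)$ when they are given at both. Thus fifth order is attainable, and no fixed number of radii improves on it. The lower bounds come from manifolds with identical covariance matrices and different distances. We also construct such examples for all radii up to a constant multiple of $h$, and for uniform sampling with one radius $r\ge h$.
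\end{abstract}

\maketitle

\section{Introduction}

Many manifold learning algorithms replace the neighborhood of a data point by its covariance matrix. Much is known about what this summary retains: its leading eigenvectors approximate the tangent space, and its small eigenvalues carry curvature \cite{SW,LMR,WW,AKP}. This paper asks what the summary loses when the goal is to estimate geodesic distance.

Let $x,y$ be points of a submanifold at Euclidean distance $h$ and geodesic distance $t$, so that $t-h=O(h^3)$. Malik, Shen, Wu and Wu \cite[Theorem 2]{MSWW} correct $h$ with the covariance matrix of a ball of radius $r$ about $x$. When $r$ is comparable to $h$, their \emph{covariance-corrected estimator} has error $O(h^4)$. They remark that the next order involves the derivative of the second fundamental form and is out of reach of the covariance matrix, but they prove no lower bound. The later spherelet estimator of Li and Dunson \cite{LD} has error $O(h^4)$ for plane curves and $O(h^3)$ in general. The minimax theory of \cite{AC,ABL} concerns estimators that see the whole sample, so it does not measure the loss caused by the summary.

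The first contribution of this paper is the minimax error of estimators that see only $x$, $y$ and exact covariance matrices at distinct small radii $r_1,\dots,r_m$. We assume a known dimension $d\ge2$ and uniform smoothness bounds on the manifold and on its unknown density. With $\rho=r_1\cdots r_m$, the error has order
\begin{equation}\label{rates}
\cE_1:=h^2\min\{h,\,h^2+\rho^2\}\qquad\text{or}\qquad \cE_2:=h^3(h^2+\rho^2),
\end{equation}
according to whether the matrices are given at $x$ alone or at both points. The remark in \cite{MSWW} is therefore correct for one endpoint, and the estimator there has the optimal rate for $r^2\le h\le r$. The matrix at $y$, which a graph algorithm computes anyway, gains exactly one more order.

The upper bounds rest on familiar ideas. Curvature corrections to the chord of a hypersurface are developed by Brewin \cite{Br}, and high order rules for arc length are obtained by interpolation and Richardson extrapolation in \cite{FR,FRR}. We claim no novelty for the principle that exact tangents at both ends give a fifth order rule. Most of the work lies in the lower bounds. A bump of width $h$ cannot prove them, since its height must be $O(h^k)$ in a $C^k$ class and $k$ is arbitrary here. We use perturbations that are polynomial near $x$ and preserve the matrices exactly.

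The second contribution is to show that the obstruction is robust. It occurs at every hypersurface satisfying a generic curvature condition. For estimators that discard the small eigenvalues, it occurs in every codimension, along every direction of nonzero normal curvature. The fifth order barrier remains when all radii up to a constant multiple of $h$ are supplied. With one radius $r\ge h$, the rate $\cE_2$ remains optimal when the sampling is known to be uniform.

Section \ref{S:facts} collects facts about the covariance matrix. Section \ref{S:upper} gives the estimators, Section \ref{S:lower} the lower bounds, and Section \ref{S:sphere} the uniformly sampled example. Section \ref{S:end} concludes. The theorems are proved in the appendices.

\subsection{Notation and Mathematical Setup}

Fix $2\le d<p$ and put $q=p-d$. A \emph{model} $(M,P)$ is a closed, connected, smooth $d$-dimensional submanifold $M\subset\R^p$ with a positive probability density $P$. We call the model smooth if $P$ is smooth. Write $\Second_z$ for the second fundamental form at $z$, and $\Pi_z$ for the orthogonal projection onto $T_zM$. Let $B_r(z)$ be the Euclidean ball in $\R^p$. Let $\Ball$ and $S$ be the unit ball and unit sphere of $\R^d$, and put $\kappa=\int_\Ball w_1^2\,dw$.

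\begin{definition}[\cite{MSWW}]
The local covariance matrix at $z\in M$ with radius $r$ is
\[
C_r(z)=\int_{M\cap B_r(z)}(X-z)(X-z)^\top P(X)\,dV(X).
\]
Its truncated inverse $\mathcal T_d[C_r(z)]$ is obtained by inverting the $d$ largest eigenvalues and replacing the others by zero.
\end{definition}

As in the distance results of \cite{MSWW}, we work with these population matrices and ignore sampling error.

\begin{definition}
A model belongs to $\mathcal M_{k,L}$ if the following holds at every $z\in M$. Inside $B_{1/L}(z)$, the manifold coincides with the graph of a map with $C^k$ norm at most $L$, defined on the ball of radius $1/L$ in $T_zM$. In this chart $P\ge1/L$ and $\|P\|_{C^k}\le L$.

Given a smooth model $(M,P)$, a model $(\tilde M,\tilde P)$ is $(k,\delta)$-close to it if $\tilde M=\Phi(M)$ for a smooth embedding $\Phi$ with $\|\Phi-\mathrm{id}\|_{C^k}+\|\tilde P\circ\Phi-P\|_{C^k}\le\delta$.
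\end{definition}

A tilde marks quantities computed in $(\tilde M,\tilde P)$. The radii $r_1,\dots,r_m$ are positive and distinct, and $m\ge1$ is fixed. We write $a\asymp b$ if $a/b$ lies between two positive constants independent of $h$ and the radii.

\section{Facts about the Local Covariance Matrix}\label{S:facts}

The leading terms of $C_r$ are computed in \cite{SW,WW}. We need to know that it depends smoothly on the center and on $r^2$. Write $M$ locally as the graph $F(u)=(u,f(u))$, and the probability measure as $\varpi(u)\,du$. For small $s\in\R$ put
\[
g=\frac{f(u+sw)-f(u)}{s}=\int_0^1Df(u+\tau sw)w\,d\tau,\qquad \Omega=\{w:|w|^2+|g|^2\le1\}.
\]
For vector-valued functions $\alpha,\beta$ of $w$, put $\langle\alpha,\beta\rangle=\int_\Omega\alpha\beta^\top\varpi(u+sw)\,dw$.

\begin{lemma}\label{L:smooth}
For small $s>0$ we have $C_s(F(u))=s^{d+2}K(u,s^2)$, where
\[
K(u,s^2)=\langle(w,g),(w,g)\rangle,\qquad K(u,0)=\kappa P(F(u))\,\Pi_{F(u)}.
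\]
If $f$ and $\varpi$ are smooth and depend smoothly on finitely many parameters, then $K(u,\sigma)$ is smooth in $u$, in $\sigma\ge0$ and in the parameters. On $\mathcal M_{k,L}$ with $k\ge2m+2$, the derivatives $\partial_u^e\partial_\sigma^jK$ with $e\le1$ and $j\le m$ are uniformly bounded for small $u$ and $\sigma$.
\end{lemma}

\begin{proof}
Both formulas follow by a change of variables. For $\omega\in S$, the length of $(w,g)$ at $w=R\omega$ has $R$-derivative at least $1-O(|s|)$. Hence $\Omega$ is star-shaped, with a radial function $R(u,s,\omega)$ as regular as $Df$. In polar coordinates the integral is therefore $C^{k-1}$ in $(u,s)$, including at $s=0$. The substitution $w\mapsto-w$ shows that it is even in $s$. For an even function $E$,
\[
\frac{dE}{d(s^2)}=\frac12\int_0^1E''(\tau s)\,d\tau,
\]
and the right side is again even. Each $\sigma$-derivative thus costs two $s$-derivatives, as in \cite{Wh}.
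\end{proof}

Let $\Pi(z,s^2)$ be the projection onto the top $d$ eigenvectors of $C_s(z)$. Since $K(u,0)$ has a spectral gap, $\Pi(z,\sigma)$ has the same regularity as $K$, and $\Pi(z,0)=\Pi_z$. Extrapolating to $\sigma=0$ gives
\[
\widehat\Pi(z):=\sum_{i=1}^m\Big(\prod_{j\ne i}\frac{r_j^2}{r_j^2-r_i^2}\Big)\Pi(z,r_i^2).
\]
We will use the Hermite--Genocchi formula, by which a divided difference $E[\sigma_0,\dots,\sigma_j]$ is an average of $E^{(j)}/j!$ over convex combinations of the nodes. For smooth $E$ it is therefore smooth in the nodes, even where they coincide.

\begin{lemma}\label{L:extra}
On $\mathcal M_{k,L}$ with $k\ge2m+2$, and for small radii, $\widehat\Pi(z)=\Pi_z+\rho^2E(z)$, where $E$ and its first derivatives along $M$ are uniformly bounded.
\end{lemma}

\begin{proof}
By the remainder formula for interpolation, $E(z)$ is $(-1)^{m+1}$ times the divided difference of $\Pi(z,\cdot)$ at $0,r_1^2,\dots,r_m^2$. Apply Lemma \ref{L:smooth}.
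\end{proof}

\section{Covariance Correction from Both Endpoints}\label{S:upper}

\begin{definition}
The one-endpoint estimator is $\hat t_1=h$ if $h<\rho^2$, and otherwise
\[
\hat t_1=h+\frac{|(I-\widehat\Pi(x))(y-x)|^2}{6h}.
\]
The two-endpoint estimator is
\[
\hat t_2=h+\frac{|(\widehat\Pi(y)-\widehat\Pi(x))(y-x)|^2}{24h}.
\]
\end{definition}

\begin{theorem}\label{T:upper}
Let $k\ge2m+3$. There are $C,r_0>0$, depending only on $d,p,m,L$, such that
\[
|\hat t_1-t|\le C\cE_1,\qquad|\hat t_2-t|\le C\cE_2
\]
for every model in $\mathcal M_{k,L}$, whenever $0<h\le r_0$ and $r_1,\dots,r_m\le r_0$.
\end{theorem}

See Appendix \ref{A:upper} for the proof. We comment on the case of a single radius $r\ge h$.

First, for $h\ge r^2$ the estimator $\hat t_1$ and its bound $O(h^2r^2)$ are those of \cite{MSWW}. Expanding the square also produces a term $O(hr^4)$, which is not displayed there. It matters only when $h<r^2$, and this is why we switch the correction off in that range.

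Second, $\hat t_2$ has error $O(h^3r^2)$. Each estimated tangent space has a bias of order $r^2$, but the two biases differ by only $O(hr^2)$. Symmetry about the midpoint removes the derivative of $\Second$, so it need not be estimated.

Third, in a graph whose edges have length at most $r$, the weights $\hat t_2$ give every path length within a factor $1+O(r^4)$ of its value with exact geodesic weights.

\section{Manifolds with Identical Local Covariance Matrices}\label{S:lower}

Throughout this section we fix a smooth model $(M,P)$, a point $x\in M$, and a unit vector $\theta\in T_xM$ with $\Second_x(\theta,\theta)\ne0$. For small $\eta>0$, let $y$ be the nearby point of $M$ with $\Pi_x(y-x)=\eta\theta$. Then $h=\eta+O(\eta^3)$. Put $\mathcal Z_1=\{x\}$ and $\mathcal Z_2=\{x,y\}$.

\subsection{Finitely many radii and the minimax error}

\begin{definition}\label{D:nondeg}
The pair $(x,\theta)$ is nondegenerate if, for every normal vector $\nu\ne0$, the quadratic form $\nu\cdot\Second_x(w,w)$ is not of either form
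\[
a(w\cdot\theta)^2+b|w|^2,\qquad (w\cdot\theta)(w\cdot\xi)-\frac{\theta\cdot\xi}{d+2j}|w|^2,
\]
with $a,b\in\R$, $\xi\in T_xM$ and $j$ a positive integer.
\end{definition}

The excluded forms make up countably many subspaces of dimension at most $d$ in a space of dimension $d(d+1)/2$. Hence the condition holds for almost every $\Second_x$ when $q\le d(d-1)/2$, which includes hypersurfaces. On a hypersurface it holds whenever $\Second_x$ is definite and $\theta$ is not a principal direction. Indeed, forms of the first kind have $\theta$ as an eigenvector, and forms of the second kind are never definite.

\begin{theorem}\label{T:lower}
For all $m,k\ge1$ and $\delta>0$ there are $c,r_0>0$ with the following property. Let $\eta,r_1,\dots,r_m\le r_0$ and $j\in\{1,2\}$. There is a smooth $(k,\delta)$-close model containing $x$ and $y$ such that $|\tilde t-t|\ge c\,\cE_j$ and
\[
\mathcal T_d[\tilde C_{r_i}(z)]=\mathcal T_d[C_{r_i}(z)]\qquad(z\in\mathcal Z_j,\ 1\le i\le m).
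\]
If $(x,\theta)$ is nondegenerate, the model can be chosen so that $\tilde C_{r_i}(z)=C_{r_i}(z)$ for these $z$ and $i$.
\end{theorem}

The proof is in Appendix \ref{A:lower}. For two endpoints, we displace $M$ at tangential position $a\theta$ by a normal vector proportional to
\[
\rho^2a(\eta-a)+a^2(\eta-a)^2.
\]
The integral of this profile over $[0,\eta]$ has order $\cE_2$. Its second term does not move the tangent spaces at the endpoints. Its first term tilts them by an angle of order $\rho^2\eta$, which is small enough to be concealed by changing $M$ away from the line through $\theta$. Further changes of $M$ and $P$ restore the other entries of the matrices.

Let $\mathcal R_j$ be the infimum, over all functions $\hat t$ of $x$, $y$, the radii and the matrices $C_{r_i}(z)$ with $z\in\mathcal Z_j$, of
\[
\sup\big\{|\hat t-t|:(M,P)\in\mathcal M_{k,L},\ x,y\in M,\ |y-x|=h\big\}.
\]

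\begin{corollary}
Let $2\le d<p$ and $k\ge2m+3$, and let $L$ be sufficiently large. For all sufficiently small $h,r_1,\dots,r_m$,
\[
\mathcal R_1\asymp h^2\min\{h,h^2+\rho^2\},\qquad\mathcal R_2\asymp h^3(h^2+\rho^2).
\]
\end{corollary}

\begin{proof}
Theorem \ref{T:upper} gives the upper bounds. For the lower bounds, apply Theorem \ref{T:lower} in $\R^{d+1}\subset\R^p$ to an ellipsoid and a direction that is not principal. For large $L$ and small $\delta$, both models lie in $\mathcal M_{k,L}$. An estimator returns the same value on both, so it errs by at least $|\tilde t-t|/2$ on one of them.
\end{proof}

Note that the rates do not improve as $k$ grows. Additional radii reduce $\rho$, but they cannot remove the terms $h^4$ and $h^5$.

\subsection{A continuum of radii}

Multiscale methods such as \cite{LMR} follow $C_s$ as $s$ varies. Letting $s\to0$ reveals the tangent space, and Theorem \ref{T:upper} then gives errors $O(h^4)$ and $O(h^5)$. Knowing the matrices on a whole interval of radii does not improve these orders.

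\begin{theorem}\label{T:all}
Let $p=d+1$ and let $(x,\theta)$ be nondegenerate. For all $k,\Lambda\ge1$ and $\delta>0$ there are $c,r_0>0$ such that, for $\eta\le r_0$, each of the following holds for some $(k,\delta)$-close model that contains $x,y$ and has a $C^k$ density.
\begin{enumerate}
\item $\tilde C_s(x)=C_s(x)$ for all $s\le r_0$, and $|\tilde t-t|\ge ch^4$.
\item $\tilde C_s(x)=C_s(x)$ and $\tilde C_s(y)=C_s(y)$ for all $s\le\Lambda h$, and $|\tilde t-t|\ge ch^5$.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{A:all}.

\subsection{High codimension}

The corollary holds for every $p$, but it is a worst-case statement. Near a particular manifold of high codimension, one might hope that the $p(p+1)/2$ entries of the matrix yield an order that grows with $p$. The next result rules this out under a mild condition.

\begin{theorem}\label{T:codim}
Let $p>d$ be arbitrary. Suppose $\Second_x(\theta,\theta)\cdot\Second_x(\xi,\xi)\ne0$ for some unit tangent vector $\xi\perp\theta$. For all $m,k\ge1$ and $\delta>0$ there are $c,r_0>0$ with the following property. If $4\eta\le r_i\le r_0$ for every $i$, then there are two smooth $(k,\delta)$-close models containing $x,y$ that have the same matrices $C_{r_i}(x)$ and $C_{r_i}(y)$, while their geodesic distances from $x$ to $y$ differ by at least $ch^3\rho^{12}$.
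\end{theorem}

With one radius $r=4h$, the order is thus at most $15$, however large $p$ is. We do not claim that this exponent is sharp. The proof, in Appendix \ref{A:codim}, deforms the embedding by a skew-adjoint differential operator.

\section{An Example with Uniform Sampling}\label{S:sphere}

The preceding constructions alter the density. With one radius, the rate $\cE_2$ cannot be improved even if $M$ is known to be a convex hypersurface and the sampling is known to be uniform.

\begin{theorem}\label{T:sphere}
Let $M$ be the unit sphere in $\R^{d+1}$, $d\ge2$, with the uniform density. For all $k\ge1$ and $\delta>0$ there are $c,r_0>0$ with the following property. If $x,y\in M$ and $0<h\le r\le r_0$, there is a $(k,\delta)$-close model with uniform density that contains $x,y$ and satisfies
\[
\tilde C_r(x)=C_r(x),\qquad\tilde C_r(y)=C_r(y),\qquad|\tilde t-t|\ge ch^3r^2.
\]
\end{theorem}

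Near the two points, the new hypersurface is the radial graph of a polynomial of degree four. The proof is in Appendix \ref{A:sphere}.

\section{Conclusion}\label{S:end}

In dimension $d\ge2$, exact covariance matrices at finitely many radii comparable to $h$ determine the geodesic distance, in the worst case, to fourth order from one endpoint and to fifth order from both. The dependence on general small radii is given by \eqref{rates}. We have not treated curves, sampling error or noise. The exact order near a fixed manifold of high codimension, for estimators that use the small eigenvalues, remains open.

\appendix
\numberwithin{lemma}{section}

\section{Proof of Theorem \ref{T:upper}}\label{A:upper}

Let $\gamma:[-t/2,t/2]\to M$ be a unit speed minimizing geodesic from $x$ to $y$. For small $h$ we have $h\le t\le2h$. Since $k\ge5$, the first five derivatives of $\gamma$ are uniformly bounded. Put $b=\gamma''(0)$. Taylor's formula gives
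\[
y-x=t\gamma'(0)+\tfrac1{24}t^3\gamma'''(0)+O(t^5).
\]
Since $\gamma'\cdot\gamma'''=-|\gamma''|^2$, it follows that
\begin{equation}\label{chord}
t=h+\tfrac1{24}|b|^2h^3+O(h^5).
\end{equation}

Put $\Pi(a)=\Pi_{\gamma(a)}$. Differentiate $\Pi\gamma'=\gamma'$ and use $\Pi\gamma''=0$ to get $\Pi'\gamma'=\gamma''$. Also $\Pi_y-\Pi_x=t\Pi'(0)+O(t^3)$. Together with Lemma \ref{L:extra}, this gives
\[
(\widehat\Pi(y)-\widehat\Pi(x))(y-x)=h^2b+O(h^4+\rho^2h^2).
\]
Square, divide by $24h$ and compare with \eqref{chord} to obtain the bound for $\hat t_2$.

Similarly, $(I-\widehat\Pi(x))(y-x)=\frac12h^2b+O(h^3+\rho^2h)$. If $h\ge\rho^2$, then
\[
\hat t_1-t=O(h^4+\rho^2h^2+\rho^4h)=O(h^2(h^2+\rho^2))=O(\cE_1).
\]
If $h<\rho^2$, then $\cE_1=h^3$ and \eqref{chord} suffices.\qed

\section{Proof of Theorem \ref{T:lower}}\label{A:lower}

Choose coordinates with $x=0$, $T_xM=\R^d\times\{0\}$ and $\theta=\be_1$, and use the notation of Section \ref{S:facts}. Then $f(u)=Q(u)+O(|u|^3)$ with $Q(w)=\frac12\Second_x(w,w)$, and $y=F(\eta\be_1)$. Write $u=(a,v)\in\R\times\R^{d-1}$, and call $\{v=0\}$ the axis.

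We first split $K$ into three parts. The definitions apply to any graph and density close to $(f,\varpi)$. The top eigenspace of $K$ is the graph of a $q\times d$ matrix $\sA(u,\sigma)$, and $\sA(u,0)=Df(u)$. Its invariance under $K$ reads
\begin{equation}\label{inv}
\langle g-\sA w,\ w+\sA^\top g\rangle=0.
\end{equation}
The function $Z=(g-\sA w)/s$ is smooth, because its numerator vanishes at $s=0$. With $W=(I+\sA^\top\sA)^{-1/2}$, put
\[
\sB=W\langle w+\sA^\top g,\ w+\sA^\top g\rangle W,\qquad\sN=\langle Z,Z\rangle.
\]
These are smooth and even in $s$, hence smooth in $\sigma=s^2$. The matrix $\sB$ represents $K$ on its top eigenspace in an orthonormal frame, so $\sB(u,0)$ is scalar. The matrix $\sigma\sN$ represents the quadratic form of $K$ on the orthogonal complement, in the frame $\nu\mapsto(-\sA^\top\nu,\nu)$. Thus $(\sA,\sB)$ determines $\mathcal T_d[C_s]$, and $(\sA,\sB,\sN)$ determines $C_s$.

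Put $\Gamma=(\sA,\sB,\sN)$ if $(x,\theta)$ is nondegenerate. Otherwise put $\Gamma=(\sA,\sB)$ and ignore everything below that concerns $\sN$.

For $i=2j+e$ with $0\le j\le m$ and $e\in\{0,1\}$, let $\sA_i,\sB_i,\sN_i$ be the Taylor coefficients of $a^e\sigma^j$ along the axis. We use two conventions when $j=0$: the first column of $\sA$ is omitted, and $\sB$ is counted as a scalar.

Consider perturbations $f+\varphi$ and $\varpi+\psi$. Here $\varphi$ is an $\R^q$-valued polynomial of degree at most $2m+3$ that vanishes on the axis, and $\psi$ is a polynomial of degree at most $2m+1$.

\begin{lemma}\label{L:onto}
The map from $(\varphi,\psi)$ to these Taylor coefficients has a surjective differential at $(0,0)$.
\end{lemma}

\begin{proof}
\textbf{Step 1: the differential is block triangular.}
Write $O_n$ for $O((|u|+|s|)^n)$, and use a dot for the derivative in the direction of the perturbation. At the unperturbed model,
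\[
g=O_1,\quad\sA=O_1,\quad Z=Q(w)+O_1,\quad R=1+O_2,
\]
where $R$ is the radial function of $\Omega$.

If $\varphi$ is homogeneous of degree $n\ge1$, then $\dot g=(\varphi(u+sw)-\varphi(u))/s=O_{n-1}$. Differentiating $|w|^2+|g|^2=1$ gives $\dot R=O_n$. If instead $\psi$ is homogeneous of degree $n\ge0$, then $\dot g=0$, $\dot R=0$ and $\dot\varpi=O_n$. In both cases the variation of $\langle\alpha,\beta\rangle$, with $\alpha$ and $\beta$ held fixed, is $O_n\sup|\alpha||\beta|$. Hence \eqref{inv} gives
\[
\dot\sA\langle w,w\rangle=\langle\dot g,w\rangle+O_2|\dot\sA|+O_{n+1}.
\]
Also $s\dot Z=\dot g-\dot\sA w$. Since $\dot Z$ is smooth, its order of vanishing is one less than that of the right side. For $\psi$ we conclude that
\[
\dot\sA=O_{n+1},\qquad\dot\sN=O_n,\qquad\dot\sB=\int_\Ball ww^\top\psi(u+sw)\,dw+O_{n+1}.
\]
For $\varphi$ we conclude that
\[
\dot\sA=\kappa^{-1}\int_\Ball\dot g\,w^\top dw+O_n,\qquad\dot\sB=O_n,
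\]
and, if $n\ge2$,
\[
\dot\sN=\varpi(0)\int_\Ball(\dot ZQ^\top+Q\dot Z^\top)\,dw+O_{n-1}.
\]
Terms of $\dot Z$ that are linear in $w$ drop out of the last integral, because $Q$ is even. We may therefore replace $\dot Z$ there by $s^{-2}(\varphi(u+sw)-\varphi(u)-sD\varphi(u)w)$, which is homogeneous of degree $n-2$ in $(u,s)$.

Order the homogeneous parts of the perturbation, and the corresponding groups of coefficients, as follows:
\[
\begin{array}{cccccc}
\varphi_1&\psi_0&\varphi_2&\psi_1&\varphi_3&\cdots\\
\sA_0&\sB_0&(\sA_1,\sN_0)&\sB_1&(\sA_2,\sN_1)&\cdots
\end{array}
\]
The last group, that of $\varphi_{2m+3}$, consists of $\sN_{2m+1}$ alone. By the formulas above, no part affects a group to its left. It remains to show that each part maps onto its own group.

\textbf{Step 2: the density.}
For $n=2j+e$, the diagonal block is $\psi\mapsto\int_\Ball ww^\top\partial_1^e\psi$. The polynomial $\partial_1^e\psi$ is an arbitrary form of degree $2j$. For $j=0$ we obtain all scalar matrices. For $j\ge1$, take $|w|^{2j-2}$ times a quadratic form. The resulting map from quadratic forms to symmetric matrices is given by a positive definite Gram matrix, so it is onto.

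\textbf{Step 3: the graph.}
Up to positive factors, and symmetrization of the second entry, the diagonal block in degree $n$ is
\[
\varphi\mapsto
\begin{cases}
\big(\int_\Ball\partial_1\varphi\,w^\top,\ \int_\Ball\varphi\,Q^\top\big),&n\text{ even},\\[2pt]
\big(\int_\Ball\varphi\,w^\top,\ \int_\Ball\partial_1\varphi\,Q^\top\big),&n\text{ odd}.
\end{cases}
\]
The second entry is absent for $n=1$. It suffices to prescribe these integrals for each scalar component of $\varphi$, subject to $\varphi(\be_1)=0$.

For a form $b$ of degree $l$, polar coordinates and the divergence theorem give
\[
\int_\Ball b\varphi=\frac1{n+l+d}\int_Sb\varphi,\qquad
\int_\Ball b\,\partial_1\varphi=\int_S\Big(w_1b-\frac{\partial_1b}{n+l-1+d}\Big)\varphi.
\]
So the integrals are inner products in $L^2(S)$. Their representing functions have the parity of $n$ and degree at most $\min\{n,3\}$, and hence are restrictions of forms of degree $n$. We check that they are independent.

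For even $n$ they are the components of $Q$ and the forms $w_1(w\cdot\xi)-\xi_1|w|^2/(n+d)$, with $\xi=\be_1,\dots,\be_d$. The latter forms are independent, and Definition \ref{D:nondeg} says that they remain so when the components of $Q$ are added.

For odd $n$, we claim that $w_1,\dots,w_d$, the components of $w_1Q$, and $w_1^3$ are independent on $S$. A relation would give a polynomial identity
\[
(w\cdot\xi)|w|^2+w_1\,\nu\cdot Q(w)+cw_1^3=0.
\]
Setting $w_1=0$ shows that $\xi=\xi_1\be_1$. Then $\nu\cdot Q=-cw_1^2-\xi_1|w|^2$, so $\nu=0$ by nondegeneracy, and $c=\xi_1=0$. This proves the claim, and with it the independence of the representing functions.

It remains to impose $\varphi(\be_1)=0$. For $n=1,2$, the value $\varphi(\be_1)$ is a nonzero multiple of the integral giving the omitted column of $\sA$, and we prescribe that integral to be zero. For $n\ge4$, the harmonic form $\operatorname{Re}(w_1+\mathrm iw_2)^n$ equals $1$ at $\be_1$ and is orthogonal to every representing function, so we subtract a multiple of it. For $n=3$, evaluation at $\be_1$ is represented by a cubic invariant under the orthogonal maps fixing $\be_1$, that is, by $cw_1^3+c'w_1|w|^2$. Testing against $\operatorname{Re}(w_1+\mathrm iw_2)^3$ shows that $c\ne0$. By the claim, evaluation is independent of the other functionals.
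\end{proof}

Now let $\chi(a)$ be an $\R^q$-valued polynomial of degree at most four. Let $\Delta(a,\sigma)$ be the change in $\Gamma(a\be_1,\sigma)$ when $(f,\varpi)$ is replaced by $(f+\chi+\varphi,\varpi+\psi)$. Given nodes $\sigma_0=0$ and $\sigma_1,\dots,\sigma_m\ge0$, let $\Delta_j(a)$ be the divided difference of $\Delta(a,\cdot)$ at $\sigma_0,\dots,\sigma_j$. With the same conventions at $j=0$, put
\[
\Psi=\Big(\Delta_j(0),\ \frac{\Delta_j(\eta)-\Delta_j(0)}{\eta}\Big)_{0\le j\le m}.
\]
Norms of polynomials below are norms of their coefficient vectors.

\begin{lemma}\label{L:solve}
For all sufficiently small $\eta,\sigma_1,\dots,\sigma_m$, $\chi$ and target vectors $\mathbf b$, the equation $\Psi=\mathbf b$ has a solution with $\|\varphi\|+\|\psi\|\le C(\|\chi\|+|\mathbf b|)$. The constant is independent of $\eta$ and of the nodes, which may coincide.
\end{lemma}

\begin{proof}
By Lemma \ref{L:smooth} and the Hermite--Genocchi formula, $\Psi$ is smooth in all its arguments. It vanishes when $\varphi,\psi,\chi$ vanish. At $\eta=\sigma_1=\dots=\sigma_m=0$, it lists the changes of the Taylor coefficients in Lemma \ref{L:onto}. Restrict $(\varphi,\psi)$ to a complement of the kernel of that differential, and apply the implicit function theorem with parameters.
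\end{proof}

Put $\nu_0=\Second_x(\theta,\theta)/|\Second_x(\theta,\theta)|$.

\begin{lemma}\label{L:length}
Let $\chi=-\epsilon\zeta\nu_0$, where $\zeta$ has bounded coefficients, $\zeta\ge0$ on $[0,\eta]$, and $\zeta(0)=\zeta(\eta)=0$. Suppose $\|\varphi\|=O(\epsilon)$ and $\partial_v\varphi=0$ at $0$ and at $\eta\be_1$. For small $\epsilon,\eta>0$, the graph of $f+\chi+\varphi$ contains $x$ and $y$, and its distance satisfies
\[
\tilde t-t\ge\frac\epsilon2|\Second_x(\theta,\theta)|\int_0^\eta\zeta\,da-C\epsilon\eta^6.
\]
\end{lemma}

\begin{proof}
Let $t_\lambda$ be the distance on the graph of $f_\lambda=f+\lambda(\chi+\varphi)$, $0\le\lambda\le1$. The minimizing geodesic is unique, depends smoothly on $\lambda$, and stays in $|u|\le2\eta$. There $Df_\lambda=O(\eta)$, so the Christoffel symbols are $O(\eta)$. The geodesic therefore has the form $v=v(a)$ with $v''=O(\eta)$ and $v(0)=v(\eta)=0$. In particular $v=O(\eta^3)$.

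For $0\le a\le\eta$ we have $\varphi(a,0)=0$ and $\partial_v\varphi(a,0)=O(\epsilon\eta^2)$. Hence $\varphi(a,v(a))=O(\epsilon\eta^5)$. Let $T(a)$ consist of the last $q$ coordinates of the unit tangent of the geodesic. Then $T'=\Second_x(\theta,\theta)+O(\epsilon+\eta)$. The first variation formula gives
\[
\frac{dt_\lambda}{d\lambda}=-\int_0^\eta T'(a)\cdot\big(\chi(a)+\varphi(a,v(a))\big)\,da.
\]
Insert the two estimates and integrate in $\lambda$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:lower}]
Put $\sigma_i=r_i^2\le1$ and $\ell_j=(-1)^j/(\sigma_1\cdots\sigma_j)$, so that $|\ell_j|\le\rho^{-2}$. The $\ell_j$ are the divided differences of a function equal to $1$ at $\sigma_0$ and to $0$ at the other nodes. Fix a small $\epsilon>0$ and let $\chi=-\epsilon\zeta\nu_0$, with $\zeta$ as follows.

\textbf{Case 1: two endpoints.}
Take $\zeta=\rho^2a(\eta-a)+a^2(\eta-a)^2$. Then $\chi'(0)=-\chi'(\eta)=-\epsilon\rho^2\eta\nu_0$. For the first column of $\sA$ and each $j\ge1$, choose the targets
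\[
\ell_j\chi'(0)\qquad\text{and}\qquad\ell_j\frac{\chi'(\eta)-\chi'(0)}\eta.
\]
Set all other targets to zero. Every target is $O(\epsilon)$, so Lemma \ref{L:solve} provides $\varphi$ and $\psi$ of size $O(\epsilon)$.

The omitted entry of $\Delta_0(a)$ equals $\chi'(a)$, because $\sA(u,0)=Df(u)$ and $\varphi$ vanishes on the axis. At $a\in\{0,\eta\}$, the change of the first column of $\sA$ thus has divided differences $\ell_j\chi'(a)$ for all $j\ge0$. All other components of $\Delta$ have zero divided differences. Newton's interpolation formula gives $\Delta(a,\sigma_i)=0$ for $i\ge1$, which is the required equality of matrices. Moreover,
\[
\int_0^\eta\zeta\,da=\frac{\rho^2\eta^3}6+\frac{\eta^5}{30}\asymp\cE_2.
\]

\textbf{Case 2: one endpoint.}
Take $\zeta=\min\{1,\rho^2/\eta\}\,a(\eta-a)+a^2(\eta-a)$. Then $|\chi'(0)|\le\epsilon\rho^2$. Use the targets $\ell_j\chi'(0)$ and $0$ for the first column of $\sA$, and zero elsewhere. As before, $\Delta(0,\sigma_i)=0$ for $i\ge1$. Now
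\[
\int_0^\eta\zeta\,da=\frac{\eta^2\min\{\eta,\rho^2\}}6+\frac{\eta^4}{12}\asymp\cE_1.
\]

In both cases the zero targets at $j=0$ give $\partial_v\varphi=0$ at both endpoints. Lemma \ref{L:length} applies, and its term $C\epsilon\eta^6$ is negligible for small $\eta$. This proves the bound on $\tilde t-t$.

Finally, multiply $\chi+\varphi$ and $\psi$ by a fixed cutoff equal to $1$ near $u=0$. Restore total mass one by adding to the density an $O(\epsilon)$ multiple of a fixed bump supported away from $x$. For small $r_0$, these changes affect neither the matrices nor the distance. The resulting model is $(k,\delta)$-close if $\epsilon$ is small enough.
\end{proof}

\section{Proof of Theorem \ref{T:all}}\label{A:all}

We match the matrices to high order at $s=0$, and then remove the remainder by changing only the density.

\textbf{Step 1: matching at $s=0$.}
Put $n=k+d+4$ and $l=\lceil4\Lambda\rceil$, and choose $m$ with $2m\ge nl$. Apply Lemma \ref{L:solve} with all nodes and all targets zero, and with $\chi=-\epsilon\zeta\nu_0$. Take $\zeta=a^2(\eta-a)$ for (1), and $\zeta=a^2(\eta-a)^2$ for (2). Lemma \ref{L:length} gives the required difference of distances, which changes of density will not affect.

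At $z\in\{x,y\}$, the difference $\tilde K-K$ vanishes to order $m+1$ at $\sigma=0$, and each of its $\sigma$-derivatives is $O(\epsilon)$. Hence $D_z(s)=\frac d{ds}(C_s(z)-\tilde C_s(z))$ satisfies
\begin{equation}\label{flat}
|D_z^{(i)}(s)|\le C\epsilon s^{2m-i}\qquad(0\le i\le k).
\end{equation}
For a function $D$ of $s$ with symmetric matrix values, put
\[
\|D\|=\max_{0\le i\le k}\ \sup_s\ s^{i-n}|D^{(i)}(s)|.
\]

\textbf{Step 2: correction at one center.}
Work on the new graph $\tilde f$, and let $u_z$ be the coordinate of $z$. Adding a function $\psi$ to its density $\tilde\varpi$ changes $\frac d{ds}\tilde C_s(z)$ by
\[
\mathcal A_z\psi(s)=s^{d+1}\int_S(w,g)(w,g)^\top\psi(u_z+sw)\,J\,d\omega,
\]
where $w=R\omega$ and $J=R^{d-1}\partial_s(sR)>0$. The operator $\mathcal A_z$ is bounded from $C^k$ to $C^k$.

Put $G=(g-D\tilde f(u_z)w)/s$. The linear map taking $(w,g)$ to $(w,G)$ is $s^{-1}$ times a smooth matrix independent of $\omega$. As $s,\eta,\epsilon\to0$, the distinct entries $Y_b(s,\omega)$ of $(w,G)(w,G)^\top$ converge uniformly to
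\[
\omega_i\omega_j\ \ (i\le j),\qquad\omega_iQ(\omega),\qquad Q(\omega)^2.
\]
These functions are independent on every nonempty open subset of $S$. Indeed, a relation extends to all of $S$ by analyticity. Its odd part is trivial because $Q\ne0$. A nontrivial even part would make the irreducible real polynomial $|\omega|^2$ divide $Q^2$, and hence $Q$, contrary to nondegeneracy.

Fix nonzero smooth functions $\beta_x,\beta_y\ge0$ on $S$, supported in $\{\omega_1<-0.9\}$ and $\{\omega_1>0.9\}$ respectively. The Gram matrix of the $Y_b$ for the measure $\beta_zJ\,d\omega$ is uniformly invertible. We can therefore solve $\mathcal A_z\psi=D$ by
\[
\psi(u_z+sw)=\beta_z(\omega)\sum_bc_b(s)Y_b(s,\omega),
\]
where $(c_b)$ is $s^{-d-3}$ times a smooth matrix applied to the entries of $D(s)$. Call this solution $\mathcal S_zD$. Its $u$-derivatives of order $i\le k$ are $O(\|D\|s^{n-d-3-i})$. It thus extends as a $C^k$ function across $u_z$, and
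\begin{equation}\label{rightinv}
\|\mathcal S_zD\|_{C^k}\le C\|D\|.
\end{equation}
For (1), cut $D_x$ off between $s=r_0$ and $s=2r_0$, apply $\mathcal S_x$, and add the result to the density. By \eqref{flat} and \eqref{rightinv}, the correction is $O(\epsilon)$ in $C^k$.

\textbf{Step 3: correction at two centers.}
On the support of $\mathcal S_xD$, the angle between $X-x$ and $x-y$ has cosine at least $1/2$. Hence
\[
|X-y|\ge|X-x|+h/2.
\]
It follows that $\mathcal A_y\mathcal S_xD(s)$ vanishes for $s\le h/2$, and depends only on the values of $D$ on $(0,s-h/2]$. The same holds with $x$ and $y$ exchanged.

On pairs of functions on $(0,2\Lambda h]$, define
\[
\mathcal N(E_x,E_y)=(\mathcal A_x\mathcal S_yE_y,\ \mathcal A_y\mathcal S_xE_x).
\]
Each application of $\mathcal N$ moves the left end of the support at least $h/2$ to the right, so $\mathcal N^l=0$. By \eqref{rightinv} and the vanishing on $(0,h/2]$, we have $\|\mathcal N\|\le Ch^{-n}$. By \eqref{flat}, the pair $D=(D_x,D_y)$ has norm $O(\epsilon h^{2m-n})$. Therefore
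\[
E=\sum_{i=0}^{l-1}(-\mathcal N)^iD\quad\text{satisfies}\quad E+\mathcal NE=D,\qquad\|E\|\le C\epsilon h^{2m-nl}\le C\epsilon.
\]
Cut $E$ off between $\Lambda h$ and $2\Lambda h$. This changes its norm by at most a constant factor, and it preserves the equation on $(0,\Lambda h]$. Add $\mathcal S_xE_x+\mathcal S_yE_y$ to the density. At both centers, the $s$-derivatives of the two covariance matrices now agree on $(0,\Lambda h]$. The matrices vanish at $s=0$, so they agree too.

In both parts, extend to a closed manifold and restore total mass one as in Appendix \ref{A:lower}.\qed

\section{Proof of Theorem \ref{T:codim}}\label{A:codim}

Use the coordinates of Appendix \ref{A:lower} with $\xi=\be_2$. In this appendix a prime denotes $\partial/\partial u_2$. Put
\[
U=\prod_{z\in\{x,y\}}\prod_{i=1}^m\big(r_i^2-|F-z|^2\big),\qquad b=u_1(\eta-u_1)U^3,\qquad\alpha=\epsilon u_2b,
\]
and multiply $\alpha$ by a fixed cutoff equal to $1$ near $0$. Define
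\[
V=\varpi^{-1}\big(\alpha F''+\tfrac12\alpha'F'\big)'
=\varpi^{-1}\big(\alpha F'''+\tfrac32\alpha'F''+\tfrac12\alpha''F'\big).
\]
The two models are the images of $M$ and of its probability measure under $F_\pm=F\pm V$. They are $(k,\delta)$-close for small $\epsilon$. Both contain $x$ and $y$, because $V$ is divisible by $u_1(\eta-u_1)$.

The field $V$ is $U$ times a smooth function of size $O(\epsilon)$. Hence
\[
|F_\pm-z|^2-r_i^2=\big(|F-z|^2-r_i^2\big)(1+O(\epsilon)).
\]
So $B_{r_i}(z)$ has the same preimage $\mathcal D$ under $F$, $F_+$ and $F_-$. Both $\alpha$ and $\alpha'$ vanish on $\partial\mathcal D$. Integrating by parts, we find that the difference of the two covariance matrices is
\[
2\int_{\mathcal D}\big((F-z)V^\top+V(F-z)^\top\big)\varpi\,du
=-2\int_{\mathcal D}\big(\alpha F'F'^\top\big)'\,du=0.
\]

Let $t_\lambda$ be the distance for the embedding $F+\lambda V$, $|\lambda|\le1$. The Christoffel symbols are bounded, so the geodesic has the form $v=v(a)=O(\eta^2)$, $0\le a\le\eta$. Along it $|F-z|\le2\eta\le r_i/2$, and hence $U\asymp\rho^4$. Along it we also have $(|F-z|^2)'=O(\eta^2)$ and $(|F-z|^2)''=O(1)$. These bounds give $b'=O(b)$ and $b''=O(b/\eta^2)$, so that
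\[
\alpha=O(\epsilon\eta^2b),\qquad\alpha'=\epsilon b(1+O(\eta^2)),\qquad\alpha''=O(\epsilon b).
\]
The curvature vector of the geodesic is $\Second_x(\theta,\theta)+O(\epsilon+\eta)$. Moreover, $F'=\xi+O(\eta)$ and $F''=\Second_x(\xi,\xi)+O(\eta)$. The first variation formula yields
\[
\frac{dt_\lambda}{d\lambda}=-\frac{3\epsilon}{2\varpi(0)}\big(\Second_x(\theta,\theta)\cdot\Second_x(\xi,\xi)+O(\epsilon+\eta)\big)\int_0^\eta b(a,v(a))\,da.
\]
The integral has order $\eta^3\rho^{12}$, and the sign of the derivative does not depend on $\lambda$. Integration over $[-1,1]$ completes the proof.\qed

\section{Proof of Theorem \ref{T:sphere}}\label{A:sphere}

Write points of $\R^{d+1}$ as $X=(X_1,v,X_{d+1})$, and place $x,y$ at $(\mp h/2,0,\sqrt{1-h^2/4})$. Put $\lambda=h/r$. For $\mathbf c=(c_0,c_1,c_2,c_3)$, consider the radial graph $M_{\mathbf c}$ of $1+\varphi$ over the sphere, where
\[
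\varphi=\Big(X_1^2-\frac{h^2}4\Big)\Big(c_0+c_1\frac{|v|^2}{r^2}\Big)+c_2|v|^2+c_3\frac{|v|^4}{r^2}.
\]
For now we use only the part over a cap of radius $2r$ about $x$.

Use an orthonormal frame at $x$ whose first vector is tangent and points towards $y$, and whose last vector is the outward normal. In this frame $M_{\mathbf c}-x$ is a graph $(rw,r^2Z(w))$, with $w=(w_1,\bar w)$. Substitution shows that $Z$ is smooth in $(w,\mathbf c,\lambda,r^2)$. At $r=0$ it equals $-|w|^2/2+\Phi$, where
\[
\Phi=(w_1^2-\lambda w_1)(c_0+c_1|\bar w|^2)+c_2|\bar w|^2+c_3|\bar w|^4.
\]
The covariance matrix at $x$ for the unnormalized volume measure is
\[
\Sigma=r^{d+2}\int_{|w|^2+r^2Z^2\le1}(w,rZ)(w,rZ)^\top\sqrt{1+r^2|\nabla Z|^2}\,dw.
\]
By orthogonal symmetry in $\bar w$, it is determined by $\Sigma_{11}$, $\Sigma_{22}$, $\Sigma_{1,d+1}$ and $\Sigma_{d+1,d+1}$. Put
\[
G_1=\frac{\Sigma_{1,d+1}}{\lambda r^{d+3}},\qquad
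G_2=\frac{(d-1)(\Sigma_{22}-\Sigma_{11})}{r^{d+4}},\qquad
G_3=\frac{\kappa\,\Sigma_{d+1,d+1}}{r^2\Sigma_{11}}.
\]
These extend smoothly to $\lambda=0$ and $r^2=0$. Indeed, $\Sigma_{1,d+1}$ vanishes at $\lambda=0$ by symmetry, and $r^{-d-2}(\Sigma_{22}-\Sigma_{11})$ vanishes at $r^2=0$. With $H=|w|^2-dw_1^2$, their values at $r=0$ are
\[
G_1=\frac1\lambda\int_\Ball w_1Z,\qquad
G_2=\frac12\int_\Ball H|\nabla Z|^2-\frac12\int_SHZ^2,\qquad
G_3=\int_\Ball Z^2.
\]
Their linear parts in $\mathbf c$ are
\begin{gather*}
\dot G_1=-\int_\Ball w_1^2(c_0+c_1|\bar w|^2),\qquad\dot G_3=-\int_\Ball|w|^2\Phi,\\
\dot G_2=\frac12\int_SH\Phi-\int_\Ball H\,w\cdot\nabla\Phi.
\end{gather*}
None of these depends on $\lambda$, by parity. The first has a nonzero $c_1$ coefficient and does not involve $c_2$ or $c_3$.

Put $\mu_j=\int_S|\bar w|^{2j}$. The beta integral gives $\int_Sw_1^2|\bar w|^{2j}=\mu_j/(d+2j)$. For $\Phi=|\bar w|^{2j}$ we obtain
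\[
(\dot G_2,\dot G_3)=\frac{\mu_j}{d+2+2j}\Big(\frac{j(d+2-2j)}{d+2j},\,-1\Big).
\]
The vectors for $j=1$ and $j=2$ are proportional only if $d/(d+2)=2(d-2)/(d+4)$, that is, only if $(d-2)^2=12$. No integer satisfies this. Hence the Jacobian of $G=(G_1,G_2,G_3)$ in $(c_1,c_2,c_3)$ is invertible at $\mathbf c=0$, $r=0$.

Take $c_0=\epsilon r^2$. The implicit function theorem, applied uniformly for $\lambda\in[0,1]$, gives $c_1,c_2,c_3=O(\epsilon r^2)$ with $G(\mathbf c)=G(0)$. All coefficients of $\varphi$ are then $O(\epsilon)$, so $M_{\mathbf c}$ is a small perturbation of the whole sphere.

On the sphere $G_1=G_2=0$. It follows that $\Sigma(\mathbf c)=\mu\Sigma(0)$ for a number $\mu=1+O(\epsilon)$. Reflection in $X_1$ gives the same identity at $y$, with the same $\mu$. Add to $\varphi$ an $O(\epsilon)$ multiple of a fixed nonnegative bump near $(0,0,-1)$, chosen to make the total volume $\mu$ times that of the sphere. This is possible because the first variation of the volume of the sphere in that direction is positive. With the uniform probability density, the covariance matrices at $x$ and $y$ now equal those of the sphere.

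The short geodesic from $x$ to $y$ is unique, so it is fixed by $v\mapsto-v$ and lies in the plane $v=0$. It is the polar curve with radius $1+c_0(\sin^2\vartheta-h^2/4)$, $|\vartheta|\le\arcsin(h/2)$. Computing its length gives
\[
\tilde t-t=-c_0h^3\big(\tfrac16+O(h^2+c_0)\big).
\]
Since $c_0=\epsilon r^2$, the theorem follows.\qed

\end{document}
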